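# Target Learning From Binary Signals, Within One Signal of Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a target $V$ from signals $\mathrm{sign}(V+z_t-\theta_t)$, where $z_t$ is Gaussian noise and the learner chooses the thresholds $\theta_t$. Chakraborty, Das and Magdon-Ismail showed that a myopic moment-matching algorithm is near optimal, in the sense that its bias drops below $\varepsilon$ in time $O(\varepsilon^{-k})$ for some $k<4.443$. We show that the algorithm is optimal up to a single signal. Suppose that the prior is Gaussian and that the ratio $\rho_0$ of its standard deviation to that of the noise is at most 1. Then, for every $t$, the algorithm has smaller mean squared error after $t+1$ signals than any threshold strategy has after $t$. As $\rho_0\to0$, its largest loss over all horizons is $(\frac{7\pi}{12}+\frac4\pi-3)\rho_0^2+O(\rho_0^4)$ of one signal, even against arbitrary one-bit queries. We also prove the sharp bias exponent $k=1$, and replace an exponential high-probability bound by a polynomial one.

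## 1 INTRODUCTION

Many measurements reveal only on which side of a chosen level a noisy quantity falls. A customer accepts or declines a price, a patient does or does not tolerate a dose, and a sensor transmits one bit. In each case the level may be reset after every answer, and the answers become fair coin flips as the level nears the target. The best strategy solves a dynamic program whose state is an entire posterior distribution. We ask how much is lost by using a simple strategy instead.

Chakraborty et al. [2011] analyze a natural candidate, which keeps a Gaussian belief, thresholds at its mean, and updates by moment matching [Das and Magdon-Ismail, 2008]. This is a Robbins and Monro [1951] procedure with particular gains. Essentially the same recursion appears in sensitivity testing [Joseph, 2004] and in filtering from signs [Ribeiro et al., 2006], where it is derived under a normal approximation. For $\rho_0\le1$, the main theorem of Chakraborty et al. bounds the bias by $\varepsilon$ after $O(1/(\rho_0^2\varepsilon^k))$ signals, for some $1\le k<\pi\sqrt2$. Their second theorem bounds the time to first come within $\varepsilon$ of $V$, with confidence $1-\delta$, by a quantity exponential in $\ln(1/\delta)/\varepsilon$.

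The closest later work is by Kipnis and Duchi [2017, 2022]. With unit noise, they show that every adaptive one-bit strategy has mean squared error at least $(\rho_0^{-2}+2t/\pi)^{-1}$, and that averaged stochastic approximation attains $(1+o(1))\pi/(2t)$. They also point out that greedy strategies need not be globally optimal. Gadat and Panloup [2017] give a non-asymptotic bound for averaging, with the sharp leading constant and, in general, a remainder $O(t^{-5/4})$. Frikha and Menozzi [2012] prove concentration under a uniform attractivity condition, which fails here. Frazier et al. [2019] obtain nearly the $t^{-1/2}$ rate for probabilistic bisection, and Lau and Scarlett [2026] obtain order-optimal rates for nonparametric noise. None of these results bounds the number of wasted signals by a constant.

**Contributions** We compare the algorithm with the dynamic program itself, for all $\rho_0\le1$ and at every horizon.

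- One extra signal makes the algorithm strictly better than the optimal threshold strategy (Theorem 2). This determines the optimal sample complexity to within one signal, for every accuracy.
- The algorithm's largest deficiency over all horizons is $0.1058\ldots\rho_0^2+O(\rho_0^4)$ signals, and we give the constant in closed form (Theorem 3). The same holds when the competitor may ask arbitrary one-bit queries.
- For a fixed target, the bias bound holds with $k=1$, which is sharp. The time to high-probability convergence is polynomial in $1/\varepsilon$ and $\ln(1/\delta)$ (Theorem 4).

## 2 THE LEARNING PROBLEM

We scale the noise so that $z_0,z_1,\ldots$ are i.i.d. standard normal, with density $\phi$ and CDF $\Phi$. At time $t$, a *one-bit strategy* uses the past signals to choose a measurable $f_t:\mathbb R\to\{\pm1\}$, and observes $x_t=f_t(V+z_t)$. A *threshold strategy* always takes $f_t=\mathrm{sign}(\cdot-\theta_t)$.

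**The Bayesian Setting.** The prior on $V$ is normal with mean $0$ and variance $\rho_0^2$, where $0<\rho_0\le1$ throughout. The risk of an estimate is $\mathbb E(\hat V-V)^2$. Let $R_t^*$ and $R_t^\circ$ be the infimal risks after $t$ signals, over threshold strategies and one-bit strategies respectively. Thus $R_t^\circ\le R_t^*$. The competing strategy may depend on $t$ and use any estimator. We may assume that it is deterministic, by conditioning on its random seed, and that no query is almost everywhere constant.

**Notation.** Put
$$\alpha=2/\pi,\qquad a=\sqrt\alpha,\qquad b=1-\alpha,\qquad \kappa=\tfrac12(2\alpha-1)^2,\qquad g=2\Phi-1 .$$
The constants $C$, and those in $O(\cdot)$ and $\asymp$, are absolute unless subscripted. In particular, they do not depend on $t$, $\rho_0$ or $V$.

**The Reference Variance.** Let $v_0=\rho_0^2$, and define
$$\eta_t=\frac{av_t}{\sqrt{1+v_t}},\qquad v_{t+1}=v_t-\eta_t^2,\qquad\text{so that}\qquad \frac1{v_{t+1}}=\frac1{v_t}+\frac{\alpha}{1+bv_t}.\tag{1}$$
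The last increment lies in $[\frac13,\alpha]$. Hence $v_t\asymp v_0/(1+v_0t)$, $tv_t\le3$ and $\alpha tv_t\to1$. Also $v_{t+1}\ge\frac23v_t$ and $v_{t+1}/v_t=1-a\eta_t+O(v_t^2)$. Comparison with integrals gives
$$\sum_{s\ge t}v_s^p\le C_pv_t^{p-1}\ \ (p>1),\qquad\sum_{s<t}v_s\le C\ln\frac{v_0}{v_t},\qquad\sum_{s<t}v_s^p\le C_pv_t^{p-1}\ \ (p<1).$$
We use these estimates freely. When $t$ is fixed, we write $v,v',\eta$ for $v_t,v_{t+1},\eta_t$.

### 2.1 The Information in a Signal

A threshold at distance $u$ from the target has Fisher information $I(u)=g'(u)^2/(1-g(u)^2)$, where $g'(u)=ae^{-u^2/2}$. Since $I$ is smooth, even and bounded, Taylor expansion gives, for all $u$,
$$I(u)/\alpha=1-bu^2+cu^4+O(u^6),\qquad c=\tfrac12-\tfrac43\alpha+\alpha^2>0,\qquad 3c-b^2=\kappa.\tag{2}$$

**Lemma 1.** *For $u\ge0$, we have $g(u)^2\ge1-e^{-u^2/2}$, $g(u)\ge\tanh(au)$, and $I(u)\le\alpha\,\mathrm{sech}^2(\sqrt b\,u)$.*

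**Proof.** The number $g(u)^2$ is the standard Gaussian measure of the square $[-u,u]^2$. Comparing with the inscribed disc gives the first claim. That claim gives $(\mathrm{artanh}\,g)'\ge a$, and hence the second. Comparing with the centered disc of equal area gives $g(u)^2\le1-e^{-\alpha u^2}$ [Pólya, 1949]. So $I(u)\le\alpha e^{-bu^2}$, and the third claim follows from $\cosh y\le e^{y^2/2}$. ∎

Fix a strategy. Given the past, write $\Pr[x_t=1\mid V=y]=\Phi(q_t(y))$. The function $q_t$ is smooth, and $q_t(y)=y-\theta_t$ for a threshold. In general $|q_t'|\le1$. Indeed, $\phi(q_t)q_t'=\mathbb E[z\mathbf 1_A(z)]$ for a set $A$ of Gaussian measure $\Phi(q_t)$, and half-lines are extremal for this expectation.

Let $S_t(y)$ be the $y$-derivative of the logarithm of the joint density of $(V,x_0,\ldots,x_{t-1})$ at $V=y$. Put $J_t=\mathbb ES_t(V)^2$. The increments of $S_t(V)$ are martingale differences, so
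$$J_0=1/v_0,\qquad J_{t+1}=J_t+\mathbb E\big[q_t'(V)^2I(q_t(V))\big].\tag{3}$$
If $\psi$ is Lipschitz and depends on the first $t$ signals, integration by parts gives $\mathbb E[S_t(V)\psi(V)]=-\mathbb E\psi'(V)$. Therefore
$$(\mathbb E\psi')^2\le J_t\,\mathbb E\psi^2,\qquad\mathbb E[2\psi'-\psi^2]\le J_t.\tag{4}$$
Taking $\psi(y)=y-\hat V$ shows that every estimate has risk at least $1/J_t$. This is the van Trees inequality [Gill and Levit, 1995]. Kipnis and Duchi combine it with $J_{t+1}\le J_t+\alpha$. We apply (4) again at every step, to show that a learner who is uncertain of $V$ cannot place her threshold well enough to collect all of $\alpha$.

### 2.2 A Lower Bound on the Optimal Risk

**Theorem 1.** *(a) For every threshold strategy,*
$$J_t\le\frac1{v_t}+d(v_t),\qquad d(v)=\frac{1-v}{7(1+bv)}.$$
*(b) For every one-bit strategy, $J_t\le1/v_t+\kappa(v_0-v_t)+Cv_0^2$.*

*The same bounds therefore hold for $1/R_t^*$ and $1/R_t^\circ$ respectively.*

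**Proof of (a).** The claim holds at $t=0$. Assume it at time $t$, and put
$$d=d(v),\qquad w=\frac v{1+dv},\qquad m=\mathbb E\,\mathrm{sech}^2(\sqrt b(V-\theta_t)),\qquad m_0=\frac1{1+bv}.$$
By (3) and Lemma 1, $J_{t+1}\le J_t+\alpha m$. By (1), it suffices to show that $\alpha(m-m_0)\le d(v')-d(v)$.

Apply (4) to $\psi(y)=\tanh(\sqrt b(y-\theta_t))$. This gives $bm^2\le J_t(1-m)$, so $m+bwm^2\le1$. Using $m^2\ge m_0^2+2m_0(m-m_0)$ and $w\ge v-dv^2$, we get
$$(m-m_0)(1+2bwm_0)\le1-m_0-bwm_0^2\le b(b+d)v^2m_0^2.$$
Moreover, $wm_0=v/(1+bv+v(1-v)/7)\ge v/(1+b)$. Thus
$$m-m_0\le\frac{(1+b)\,b(b+d)}{1+b+2bv}\,v^2m_0^2,$$
while
$$d(v')-d(v)=\frac{(1+b)\eta^2}{7(1+bv)(1+bv')}\ge\frac{\alpha(1+b)}{7(1+v)}\,v^2m_0^2.$$
It remains to check that $7b(b+d)(1+v)\le1+b+2bv$. Since $\pi<22/7$, we have $7b\le4\alpha$. Hence
$$7b^2(1+v)\le4\alpha b(1+v)\le(\alpha+b(1+v))^2=(1+bv)^2.$$
Also $7bd(1+v)\le b(1-v^2)$. The sum of these two bounds is at most $1+b+2bv$. ∎

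**Proof of (b).** Let $D=1-I/\alpha$. By (2) and Lemma 1, $D(u)\asymp\min(u^2,1)$. Fix a smooth even cutoff $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to 1 near 0. The function $h(u)=\chi(u)\,\mathrm{sign}(u)\sqrt{D(u)}$ is smooth and satisfies $h^2\le D$. By (2), there is an absolute $C_1>0$ such that, everywhere,
$$2\sqrt b\,h'\ge2b-\frac{3c}bD-C_1D^2.$$
Suppose for now that $C_1v\le1$ and $2bv\le\frac12$. Put $h_v=h\cdot(1-C_1vD)$. Then $h_v^2\le D-C_1vD^2$ and $h_v'=h'+O(vD)$. The terms in $D^2$ cancel, and we obtain
$$2v\sqrt b\,h_v'-h_v^2\ge2bv-\Big(1+\frac{3c}bv+Cv^2\Big)D.\tag{5}$$

Write $q=q_t$ and $\epsilon=1-q'^2$. We claim that $|q''|\le C\sqrt\epsilon$ at every $y$ with $|q(y)|\le1$. On $[y-1,y+1]$ we have $|q|\le2$. The first three derivatives of $\Phi\circ q$ are bounded by absolute constants, so $|q'''|\le C$ on this interval. One of the nonnegative functions $1\pm q'$ is at most $\epsilon$ at $y$. Expanding it at $y\pm\sqrt\epsilon$ gives $0\le\epsilon-|q''(y)|\sqrt\epsilon+C\epsilon$. This proves the claim when $\epsilon>0$. When $\epsilon=0$, the point $y$ is an extremum of $q'$, so $q''(y)=0$.

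Take $\psi=q'h_v(q)/(v\sqrt b)$, and let
$$\Delta=1-q'^2I(q)/\alpha=\epsilon+(1-\epsilon)D(q)\ge D(q).$$
The claim gives $|2v\sqrt b\,q''h_v(q)|\le\epsilon/2+Cv^2D(q)$. Together with (5), this yields
$$bv^2(2\psi'-\psi^2)=q'^2\big(2v\sqrt b\,h_v'-h_v^2\big)(q)+2v\sqrt b\,q''h_v(q)\ge2bv-\Big(1+\frac{3c}bv+Cv^2\Big)\Delta.$$
Put $j_t=J_t-1/v_t$. Taking expectations and using (4), we find $\mathbb E\Delta\ge bv-3cv^2-bv^2j_t^+-Cv^3$. By (1)–(3),
$$j_{t+1}\le j_t+\kappa(v_t-v_{t+1})+v_t^2j_t^++Cv_t^3.$$
After enlarging $C$, this also holds for the excluded values of $v_t$, because $j_{t+1}\le j_t+\alpha$ always. Since $j_0=0$ and $\sum_tv_t^2\le Cv_0$, Gronwall's inequality gives $j_t^+\le Cv_0$. Substituting this back and summing proves (b). ∎

## 3 THE ALGORITHM

For $\rho_0\le1$, the algorithm of Chakraborty et al. never leaves its Gaussian phase. It then reduces to the following recursion, in which $v_t$ is their $\rho_t^2$.

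**Algorithm 1** Moment Matching

> Initialize $\mu_0=0$.
> **for** $t=0,1,2,\ldots$ **do**
> &emsp;Observe $x_t=\mathrm{sign}(V+z_t-\mu_t)$;
> &emsp;Set $\mu_{t+1}=\mu_t+\eta_tx_t$, with $\eta_t$ from (1);
> **end for**

Write $u_t=V-\mu_t$ for the error and $R_t=\mathbb Eu_t^2$ for the risk. Given $V$ and the past,
$$u_{t+1}=u_t-\eta_tx_t,\qquad\mathbb E[x_t\mid V,x_0,\ldots,x_{t-1}]=g(u_t).$$
The algorithm treats $u_t$ as normal with variance $v_t$. This is false for $t\ge1$, and our analysis does not assume it.

## 4 ANALYSIS

We state the three results first. The main one has no unspecified constants.

**Theorem 2.** *For every $0<\rho_0\le1$ and every $t\ge0$,*
$$R_{t+1}<R_t^*\le R_t,\qquad\text{and}\qquad\frac1{v_t}-0.49\le\frac1{R_t}\le\frac1{R_t^*}\le\frac1{v_t}+\frac17.$$

So if any threshold strategy reaches mean squared error $\varepsilon^2$ with $T$ signals, Algorithm 1 reaches it with $T+1$.

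The loss is in fact a small fraction of a signal. A signal is worth about $2/\pi$ units of inverse risk. In the spirit of Hodges and Lehmann [1970], we therefore call
$$\mathcal D_t=\frac\pi2\Big(\frac1{R_t^*}-\frac1{R_t}\Big)$$
the *deficiency* of the algorithm.

**Theorem 3.** *Both $\sup_t\mathcal D_t$ and $\liminf_{t\to\infty}\mathcal D_t$ equal*
$$\Big(\frac{7\pi}{12}+\frac4\pi-3\Big)\rho_0^2+O(\rho_0^4).$$
*More precisely,*
$$\frac1{R_t}=\frac1{v_t}-\Big(\frac23-\alpha\Big)\frac{(v_0-v_t)^2}{v_0}+O(v_0^2),\tag{6}$$
$$\frac1{R_t^*}=\frac1{v_t}+\kappa v_0+O\Big(v_0^2+v_t\ln^2\frac{ev_0}{v_t}\Big).\tag{7}$$
*All of this remains true with $R_t^\circ$ in place of $R_t^*$.*

In particular, for small $\rho_0$ and large $t$ we have $R_t^*<R_t$, so the extra signal in Theorem 2 cannot be dropped.

The last result makes no assumption that the prior is correct. Let $\mathbb E_V$ denote expectation for a fixed target, and define
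$$\Lambda(u)=u\exp\int_0^u\Big(\frac a{g(y)}-\frac1y\Big)dy.$$
This function is smooth and odd, and solves $g\Lambda'=a\Lambda$. It satisfies $\Lambda(u)=u+O(u^3)$ near 0, and $|\Lambda(u)|\asymp\sinh(a|u|)$ everywhere.

**Theorem 4.** *Fix $V\in\mathbb R$ and $0<\rho_0\le1$.*

*(a) For all $t$, $|V-\mathbb E_V\mu_t|\le Ce^{a|V|}/(1+\rho_0^2t)$. As $t\to\infty$, every limit point of $\alpha\rho_0^2t\,(V-\mathbb E_V\mu_t)$ equals $\Lambda(V)(1+O(\rho_0^2))+O(\rho_0^3)$.*

*(b) Let $0<\delta<1$, $L=2+\ln(1/\delta)$ and $t\ge1$. With probability at least $1-\delta$,*
$$|V-\mu_t|\le C\bigg(\frac{e^{a|V|}(1+\rho_0^2L)^2}{1+\rho_0^2t}+\sqrt{\frac Lt}\bigg).$$

By (a), $Ce^{a|V|}/(\rho_0^2\varepsilon)$ signals make the bias smaller than $\varepsilon$. This is the theorem of Chakraborty et al. with $k=1$ and with the dependence on $V$ made explicit. The limit in (a) shows that neither the exponent 1 nor the factor $e^{a|V|}$ can be improved.

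### 4.1 One Extra Signal Suffices

We use the potential
$$G(u)=\tfrac13u^2+\tfrac49\big(\cosh\sqrt3u-1\big)=u^2+\tfrac16u^4+\tfrac1{60}u^6+\cdots.$$
It agrees with $\Lambda^2$ to fourth order, and its expectation after one step has a closed form.

**Lemma 2.** *For all $u$, $g(u)G'(u)\ge2aG(u)$.*

**Proof.** Let $u>0$ and $K=2G/G'$. Since $K(0+)=0$, it suffices to show that $K'\le e^{-u^2/2}=g'/a$. With $w=\sqrt3u$, differentiation gives $K'=N/(w+2\sinh w)^2$, where
$$N=w^2+8w\sinh w-2w^2\cosh w+4\cosh w-4=w^2+\sum_{n\ge1}(4+20n-8n^2)\frac{w^{2n}}{(2n)!}.$$
The coefficients with $n\ge3$ are negative. So, with $y=u^2$,
$$\frac N{9w^2}\le A(y):=1+\frac y6-\frac{y^2}{90}-\frac{y^3}{360},\qquad\frac{w+2\sinh w}{3w}\ge B(y):=1+\frac y3+\frac{y^2}{20}+\frac{y^3}{280}.$$
The polynomial $A$ has exactly one positive root, and beyond it $K'\le0$. Before that root, $K'\le A/B^2$. Finally,
$$4AB'-2A'B-AB=\frac y{18}+\frac{19y^2}{1260}+\frac{y^3}{6300}+\frac{11y^4}{37800}+\frac{y^5}{8400}+\frac{y^6}{100800}\ge0.$$
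Hence $B^2e^{-y/2}/A$ increases from 1 as long as $A>0$, which gives $A/B^2\le e^{-y/2}$. ∎

**Lemma 3.** *For all $t$, $\mathbb EG(u_t)\le v_t+0.9v_t^2$.*

**Proof.** We have $\mathbb EG(u_0)=v_0/3+\frac49(e^{3v_0/2}-1)$. The ratio $(\mathbb EG(u_0)-v_0)/v_0^2$ increases with $v_0$ and is below $0.881$ at $v_0=1$. This proves the case $t=0$.

Assume the claim at time $t$, and put $\lambda=\sqrt3$. Note that $\eta^2\le1/\pi$ and $2a\eta<1$. The addition formulas give
$$\begin{aligned}\mathbb E[G(u_{t+1})\mid u_t=u]={}&G(u)+G(\eta)-\eta g(u)G'(u)\\&+\tfrac49\big[(\cosh\lambda\eta-1)(\cosh\lambda u-1)-(\sinh\lambda\eta-\lambda\eta)\,g(u)\sinh\lambda u\big].\end{aligned}$$
Since $2a\le\lambda$, Lemma 1 and concavity give $g(u)\ge\frac{2a}\lambda\tanh\frac{\lambda u}2$ for $u\ge0$. That is, $g(u)\sinh\lambda u\ge\frac{2a}\lambda(\cosh\lambda u-1)$. With Lemma 2, the conditional expectation is at most
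$$(1-2a\eta)G(u)+G(\eta)+\omega\big(G(u)-\tfrac13u^2\big),\qquad\omega=\cosh\lambda\eta-1-\tfrac{2a}\lambda(\sinh\lambda\eta-\lambda\eta).$$
The power series of $\omega$ alternates with decreasing terms, so
$$\omega\le\tfrac32\eta^2-a\eta^3+\tfrac38\eta^4-\tfrac{3a}{20}\eta^5+\tfrac3{80}\eta^6\le(\tfrac32-\xi)\eta^2,$$
where $\xi=a\eta-\frac38\eta^2+0.098\eta^3\in[0,1]$. Also $G(\eta)\le\eta^2+0.173\eta^4$.

The term $-\frac13u^2$ calls for a *lower* bound on the risk. Theorem 1(a) supplies one, namely $R_t\ge v-\frac17(1-v)v^2$. Therefore
$$\mathbb EG(u_{t+1})\le(1-2a\eta)(v+0.9v^2)+\eta^2+0.173\eta^4+(\tfrac32-\xi)\eta^2(\tfrac23v+0.9v^2)+\tfrac1{14}(1-v)v^2\eta^2.$$
Put $r=\sqrt{1+v}\in[1,\sqrt2]$, and use $av=\eta r$ and $v'=v-\eta^2$. The right side then equals $v'+0.9v'^2+\eta^2v^2T(r)$, where $T=T_1+T_2+T_3+T_4$ and
$$\begin{aligned}T_1&=1.35-\frac{1.8}{1+r}+\frac1{(1+r)^2},&T_2&=\frac{2-r^2}{14},\\T_3&=\alpha\Big(0.3375r^2-0.9r-0.425+\frac7{30r}-\frac{0.6395}{r^2}\Big),&T_4&=-0.098\,a^3\,\frac{\frac23v^2+0.9v^3}{r^3}.\end{aligned}$$
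We show that $T$ is increasing and that $T(\sqrt2)<0$.

The derivatives $T_1'=(1.8r-0.2)/(1+r)^3$ and $T_2'=-r/7$ decrease on $[1,\sqrt2]$. So does $T_3'$, because $T_3''=\alpha r^{-4}(0.675r^4+\frac7{15}r-3.837)<0$. Evaluating at $\sqrt2$ gives $T_1'\ge0.166$, $T_2'\ge-0.203$ and $T_3'\ge0.248$. Discarding the positive term that comes from differentiating $r^{-3}$, we also get
$$T_4'\ge-0.196\,a^3\,\frac{\frac43v+2.7v^2}{1+v}\ge-0.201.$$
Hence $T'\ge0.01$. Finally, $T(\sqrt2)\le0.7760+0-0.7496-0.0275<0$. ∎

**Proof of Theorem 2.** The density of $u_t$ is a sum, over signal histories, of translates of the joint density. By Cauchy–Schwarz, its Fisher information is at most $J_t$. The inequality of Stam [1959] says that a density with Fisher information $J$ has entropy at least $\frac12\ln(2\pi e/J)$. A density with fourth moment $M$ has entropy at most $\ln(2\Gamma(5/4))+\frac14\ln(4eM)$, by comparison with the density proportional to $e^{-u^4/(4M)}$. Combining these with Theorem 1(a),
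$$\mathbb Eu_t^4\ge\frac{\pi^2e}{16\,\Gamma(5/4)^4J_t^2}\ge\frac{2.48}{J_t^2}\ge2.48v^2\Big(1-\frac{2v}7\Big).$$
Since $G(u)\ge u^2+u^4/6$, Lemma 3 gives $R_t\le v(1+0.487v+0.119v^2)$. Let $\zeta=0.49v-0.06v^2\ge0.43v$. Then $R_t\le v(1+\zeta+\zeta^2)\le v/(1-\zeta)$, which says
$$\frac1{R_t}\ge\frac1{v_t}-0.49+0.06v_t.\tag{8}$$
With Theorem 1(a), this proves the second chain of inequalities.

Now apply (8) at time $t+1$, and use $v'\ge\frac23v$, (1) and Theorem 1(a):
$$\frac1{R_{t+1}}-\frac1{R_t^*}\ge\frac{\alpha-(1-v)/7}{1+bv}-0.49+0.04v\ge(0.493-0.037v)-0.49+0.04v>0.\qquad∎$$

### 4.2 The Exact Deficiency

We need moment bounds, which we obtain from an exponential Lyapunov function, as do Gadat and Panloup [2017]. We use the following inequality of Rio [2009]: if $p\ge2$, $X,X'\in L^p$ and $\mathbb E[X'\mid X]=0$, then
$$\|X+X'\|_p^2\le\|X\|_p^2+(p-1)\|X'\|_p^2.\tag{9}$$

**Lemma 4.** *Let $Y_t=\sinh(au_t)$, with $V$ either fixed or drawn from the prior. For $p\ge2$ and $s\le t$,*
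$$\|Y_t\|_p\le e^{Cpv_s}\Big(\frac{v_t}{v_s}\|Y_s\|_p+C\sqrt{pv_t}\Big).$$
*In particular, under the prior, $\|u_t\|_p\le C_p\sqrt{v_t}$.*

**Proof.** We have $Y_{t+1}=Y_t\cosh a\eta-x_t\sqrt{1+Y_t^2}\,\sinh a\eta$. Its conditional mean is $Y_t$ multiplied by
$$\cosh a\eta-\frac{g(u_t)}{\tanh au_t}\sinh a\eta.$$
The fraction lies in $[1,1/\tanh1]$, by Lemma 1 and $|g(u)|\le\min(a|u|,1)$. So the multiplier lies in $[0,e^{-a\eta}]$. By (9),
$$\|Y_{t+1}\|_p^2\le e^{-2a\eta}\|Y_t\|_p^2+Cpv^2(1+\|Y_t\|_p^2).$$
Thus $y_t=\|Y_t\|_p^2/v_t^2$ satisfies $y_{t+1}\le(1+Cpv_t^2)y_t+Cp$. Iterating gives $y_t\le e^{Cpv_s}(y_s+Cpt)$, and $t\le3/v_t$. For the last claim, take $s=0$ and use $\|Y_0\|_p\le C_p\sqrt{v_0}$. ∎

We will also solve several linear recursions. For $k\le6$, we have $(1-ka\eta_t)(v_t/v_{t+1})^k=1+O(v_t^2)$. Consequently, if $X_{t+1}=(1-ka\eta_t)X_t+\epsilon_t$, then
$$\frac{X_t}{v_t^k}=(1+O(v_0))\frac{X_0}{v_0^k}+\sum_{s<t}(1+O(v_0))\frac{\epsilon_s}{v_s^k}.\tag{10}$$

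**Proof of Theorem 3.** *Step 1: the risk of the algorithm.* We use moment recursions, as in Chung [1954]. Let $U_t$ be centered normal with variance $v_t$, and put $M_k(t)=\mathbb Eu_t^k-\mathbb EU_t^k$. Then $M_k(0)=0$.

First apply one step of the algorithm to $U_t$, obtaining $U'$. Gaussian integration by parts gives $\mathbb E[U_tg(U_t)]=\eta$ and $\mathbb E[U_t^3g(U_t)]=3v\eta-\eta^3/\alpha$. Expanding the powers of $U'$, we find
$$\mathbb EU'^2=v',\qquad\mathbb EU'^4=3v'^2+(2\pi-6)\eta^4,\qquad\mathbb EU'^6=15v'^3+O(v^5).$$
Expand the powers of $u_{t+1}$ in the same way and subtract. Use $g(u)=a(u-u^3/6+u^5/40)+O(|u|^7)$, and bound the remainders by Lemma 4. With the right sides evaluated at time $t$, this gives
$$\begin{aligned}M_2(t+1)&=(1-2a\eta)M_2+\tfrac13a\eta M_4+O(v|M_6|+v^5),\\M_4(t+1)&=(1-4a\eta)M_4+(2\pi-6)\eta^4+O(v^2|M_2|+v|M_6|+v^5),\\M_6(t+1)&=(1-6a\eta)M_6+O(v^2|M_4|+v^5).\end{aligned}$$
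Theorem 2 gives $M_2=O(v^2)$, and Lemma 4 gives $M_6=O(v^3)$. Apply (10) to the second, third and first lines in turn. We obtain $M_4=O(v^3)$, then $M_6=O(v^4)$, and then $M_2=O(v_0v^2)$.

Returning to the second line, we get $M_4(t)/v_t^4=(2\pi-6)\alpha^2t+O(v_0t)$. By (1), $\alpha t=1/v_t-1/v_0+O(v_0t)$. Hence
$$M_4=(4-6\alpha)v^3(1-v/v_0)+O(v_0v^3).$$
The first line and (10) now give
$$\frac{M_2(t)}{v_t^2}=\frac{4-6\alpha}3\sum_{s<t}\alpha v_s^2\Big(1-\frac{v_s}{v_0}\Big)+O(v_0^2)=\Big(\frac23-\alpha\Big)\frac{(v_0-v_t)^2}{v_0}+O(v_0^2).$$
The last step holds because $(v_0-v_s)^2/v_0$ has increments $2\alpha v_s^2(1-v_s/v_0)+O(v_s^3)$. Inverting $R_t=v_t+M_2(t)$ proves (6).

*Step 2: the information it collects.* By (2) and Step 1,
$$\mathbb EI(u_t)=\alpha(1-bv+3cv^2)+O(v_0v^2).$$
So, by (1)–(3), the thresholds of Algorithm 1 satisfy
$$J_t=1/v_t+\kappa(v_0-v_t)+O(v_0^2).\tag{11}$$
This matches Theorem 1(b).

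*Step 3: a better final estimate.* Keep these thresholds, but finish with the classical one-step Newton correction $\hat V=\mu_t+v_tS_t(\mu_t)$. Let $\hat R$ be its risk, and put
$$Z=S_t(V)+\frac{V-\hat V}{v_t}=\int_{\mu_t}^V\Big(S_t'(y)+\frac1{v_t}\Big)dy.$$
Integration by parts gives
$$\mathbb EZ^2=J_t-2/v_t+\hat R/v_t^2\ge J_t-1/\hat R.\tag{12}$$

To bound $Z$, let $\ell=\ln\Phi$. By (1),
$$S_t'(y)+\frac1{v_t}=\sum_{s<t}\Big[\ell''\big(x_s(y-\mu_s)\big)+\frac\alpha{1+bv_s}\Big].$$
The function $\ell''$ is smooth and bounded, so $\ell''(w)=-\alpha+\ell'''(0)w+O(w^2)$ for all $w$. In the integral, $y-\mu_s=u_s+(y-V)$ with $|y-V|\le|u_t|$. Hence
$$|Z|\le C|u_t|\bigg(\Big|\sum_{s<t}x_su_s\Big|+|u_t|\Big|\sum_{s<t}x_s\Big|+\sum_{s<t}(u_s^2+v_s)+tu_t^2\bigg).$$
Split $x_s$ into $g(u_s)$, which is at most $a|u_s|$ in absolute value, and a martingale difference. Lemma 4 and (9) give
$$\Big\|\sum_{s<t}x_su_s\Big\|_4\le C\ln\frac{ev_0}{v_t},\qquad\Big\|\sum_{s<t}x_s\Big\|_8\le\frac C{\sqrt{v_t}}.$$
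By Hölder's inequality, $\mathbb EZ^2\le Cv_t\ln^2(ev_0/v_t)$. So (11) and (12) give the lower bound in (7) for $1/\hat R$. Since $1/\hat R\le1/R_t^*\le1/R_t^\circ$, Theorem 1(b) completes the proof of (7) for both benchmarks.

*Step 4: the deficiency.* By (6) and Theorem 1(b), for every $t$,
$$\frac1{R_t^\circ}-\frac1{R_t}\le\Big(\kappa+\frac23-\alpha\Big)v_0+Cv_0^2.$$
By (6) and (7), the lower limit of $1/R_t^*-1/R_t$ is at least $(\kappa+\frac23-\alpha)v_0-Cv_0^2$. Finally, $\frac\pi2(\kappa+\frac23-\alpha)=\frac{7\pi}{12}+\frac4\pi-3$. ∎

### 4.3 A Fixed Target

**Proof of Theorem 4(a).** The function $\Lambda$ linearizes the mean dynamics, as in the Koenigs linearization of a fixed point. Differentiating $g\Lambda'=a\Lambda$ gives $\Lambda''=\alpha\Lambda\,(1-e^{-u^2/2})/g^2$. So $|\Lambda''|\le\alpha|\Lambda|$, by Lemma 1. Taylor's theorem then yields
$$\mathbb E_V[\Lambda(u_{t+1})\mid u_t]=(1-a\eta_t)\Lambda(u_t)+O\big(v_t^2(|Y_t|+v_t)\big).$$
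Put $W_t=|\Lambda(V)|v_t/v_0$. Lemma 4 gives $\|Y_t\|_3\le C(W_t+\sqrt{v_t})$. By (10) with $k=1$,
$$\mathbb E_V\Lambda(u_t)=\frac{v_t}{v_0}\Big[\Lambda(V)(1+O(v_0))+O(v_0^{3/2})\Big].$$
Next, $|\Lambda(u_t)-u_t|\le C\min(|Y_t|,|Y_t|^3)$. Use the first bound when $W_t>1$ and the second otherwise. This gives
$$V-\mathbb E_V\mu_t=\frac{v_t}{v_0}\Big[\Lambda(V)\big(1+O(v_0+\min(1,W_t^2))\big)+O(v_0^{3/2})\Big].$$
Both claims follow, since $v_t/v_0\asymp1/(1+v_0t)$, $W_t\to0$ and $\alpha tv_t\to1$. ∎

**Proof of Theorem 4(b).** Let $s$ be the first time at which $Lv_s\le1$, or let $s=t$ if that time exceeds $t$. Either $s=0$ or $v_s\ge\frac23v_{s-1}>2/(3L)$. In both cases $v_0/v_s\le1+2Lv_0$. Deterministically,
$$|Y_s|\le\exp\Big(a|V|+a\sum_{i<s}\eta_i\Big)\le Ce^{a|V|}\frac{v_0}{v_s}.$$
If $s<t$, apply Lemma 4 from time $s$ with $p=L$. Whether or not $s<t$, we obtain
$$\|Y_t\|_L\le C\Big(e^{a|V|}(1+Lv_0)^2\frac{v_t}{v_0}+\sqrt{Lv_t}\Big).$$
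By Markov's inequality, $|Y_t|\le e\|Y_t\|_L$ except with probability $e^{-L}\le\delta$. Since $a|u_t|\le|Y_t|$ and $v_t\le3/t$, the theorem follows. ∎

## 5 DISCUSSION

When the prior is no wider than the noise, exact inference and optimal planning together save at most one signal over Algorithm 1. The proof of Theorem 3 also locates the loss. Over long horizons and to order $\rho_0^2$, all of it is in the final estimate, and one Newton step recovers it. The myopic thresholds cost only $O(\rho_0^4)$ of a signal.

We have not treated $\rho_0>1$, where a localization phase is needed, or signals with more than two values. Against arbitrary one-bit queries, Theorem 1(b) and (6) give $R_{t+1}<R_t^\circ$ for all $t$ once $\rho_0$ is below an absolute constant. We have not shown that this constant can be taken to be 1.
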